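# Learning Sparse Additive Models from Samples on a Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse additive model is a function $f(\mathbf x)=\sum_{l\in S}\phi_l(x_l)$ on $\mathbb R^d$ with $|S|\le k\ll d$. Known guarantees for its individual components require either freedom to query $f$, or covariates that are assumed to satisfy no approximate additive relation. We study covariates that are smooth functions of $m$ hidden parameters, and show that $m=2$ is enough for every $k$.

Take any smoothly parametrized manifold of dimension $m\ge2$ and deform it by a smooth random field of size $\rho$. The data remain $m$-dimensional. With high probability, the values of any sparse additive function on this manifold then control each component on the central part of its range. This holds in every $L^p$ norm, needs no smoothness of the components, and has a constant polynomial in $k$, $\log d$ and $1/\rho$.

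For smooth components, a polynomial-time algorithm that does not know the manifold finds $S$ from polynomially many random samples. It estimates each $\phi_l$ uniformly at the univariate minimax rate, with a leading constant that does not involve $k$, $d$ or $1/\rho$. The stability inequality fails on curves, and its polynomial growth is unavoidable.

## 1 Introduction

A sparse additive model (SPAM) has the form
$$f(x_1,\dots,x_d)=\sum_{l\in S}\phi_l(x_l),\qquad S\subset\{1,\dots,d\},\quad |S|\le k. \tag{1.1}$$
Such a model is often fitted in order to read off its components. Tyagi, Krause and Gärtner [1] showed that every $\phi_l$ can be recovered in the uniform norm if the sample points may be chosen. Their points stay near a curve, the diagonal of the cube, and step off it in $O(k\log d)$ directions to measure $\nabla f$. Some such step is necessary, because the diagonal itself reveals only $\sum_l\phi_l$. How much larger than a curve must a sampling set be, and must it be designed at all?

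The question matters whenever many covariates are readings of a system with few degrees of freedom. Then $\mathbf x=X(z)$ for a hidden $z\in[0,1]^m$, and points off the image of $X$ cannot be observed. For $k>m$ the active covariates are functionally dependent, and one expects *concurvity* [4]: different components that add up to the same function on the data.

Two examples support this expectation. If $X$ is affine, any $m+1$ covariates satisfy an affine relation. If $X$ is merely continuous, Kolmogorov's theorem [14] provides five covariates on the square in which *every* continuous function is additive, so a sixth covariate is entirely confounded with them.

We show that, among smooth manifolds of dimension at least two, such failures are destroyed by a small smooth deformation. This remains true when $k\gg m$ and $d$ is exponentially large.

**Related work.** The query model of [1] was extended to interactions in [2, 3]. These schemes choose points throughout the cube. Where that is possible, their dependence on $k$ is much better than ours.

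In regression, rates for $f$ are studied in [6, 7, 8], and estimation and inference for a single component in [9, 10, 11]. The results on components assume restricted eigenvalue or angle conditions on the design. In other words, they postulate an inequality of the kind proved here. Such conditions have been verified for joint densities bounded above and below [5] and for Gaussian copulas [12]. Apart from specially constructed examples, we know of no verification for designs of fixed dimension $m$ with $k\gg m$. General regression on manifolds [13] has an $m$-dimensional rate and does not separate components.

Exact relations $\sum_l\phi_l(X_l(z))=0$ are the abelian relations of web geometry, where it is classical that a generic web has none [15]. Vitushkin and Henkin [16] studied sums with fixed smooth inner functions, and Christ [17] proved sublevel set bounds for three-term sums. These works concern a fixed family of functions and do not give polynomial dependence on $k$ and $\log d$.

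We borrow the idea that averaging over level sets is a smoothing operation [16, 18], and the linear estimators of Donoho [21]. Our model is a smoothed analysis in the sense of [19], and resembles the latent model of [20]. We perturb the *map* $X$. Perturbing each data point independently would make the design full-dimensional and remove the difficulty.

**Contributions.**

1. We prove a stability inequality for all sparse additive functions on a randomly deformed manifold of dimension $m\ge2$. Its constant is polynomial in $k$, $\log d$ and the inverse size of the deformation (Theorem 2).
2. We give an efficient algorithm that recovers $S$, and each $\phi_l$ in the uniform norm, from random samples on the unknown manifold. After polynomially many samples, its error under Gaussian noise has the same order as if all other components were known. Bounded noise enters linearly (Theorem 1).
3. We show that the stability inequality fails on curves, and that its constant must grow polynomially (Theorems 3 and 4).

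## 2 Problem statement

Let $\mathcal Z=[0,1]^m$ with $m\ge2$, equipped with Lebesgue measure. For non-integer $\beta$, $C^\beta$ denotes the Hölder space. Put $\|a\|_s=\max_{0\le j\le s}\|a^{(j)}\|_{L^\infty(\mathbb R)}$ and $\mathcal H=\{a:\|a\|_s\le1\}$. For a tuple $a=(a_l)$, write $f_a(\mathbf x)=\sum_la_l(x_l)$. Throughout, $k,d\ge2$. Constants $C,c>0$ depend only on $m,r,s$ and may change between occurrences.

We make three assumptions.

1. *The manifold.* Fix $r>2$ and $0<\rho\le1$. The covariates are
$$X_l(z)=\Phi_l(z)+\rho\,G_l(z),\qquad l=1,\dots,d. \tag{2.1}$$
The $\Phi_l$ are arbitrary functions with $\|\Phi_l\|_{C^r(\mathcal Z)}\le1$. The $G_l$ are independent Matérn fields, that is, centered stationary Gaussian fields on $\mathbb R^m$ with spectral density $(1+|\xi|^2)^{-r-m/2}$. Their paths are in $C^\beta$ for every $\beta<r$. They are drawn once, before any data. The map $X$ need not be injective.

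2. *Smoothness.* Each $\phi_l$ lies in $\mathcal H$, for an integer $s\ge r$.

3. *Detectability.* For each $l\in S$, $|\phi_l'|\ge D$ at some point of $X_l(\mathcal Z)$, where $0<D\le1$.

Assumption 1 allows complete concurvity before the deformation. For example, $\Phi_1=\dots=\Phi_d=z_1$ gives the diagonal.

We observe $(\mathbf x_i,y_i)_{i=1}^n$, where
$$\mathbf x_i=X(Z_i),\qquad y_i=f(\mathbf x_i)+\zeta_i+\xi_i .$$
The $Z_i$ are independent, uniform on $\mathcal Z$ and unobserved. The $\zeta_i$ are arbitrary subject to $|\zeta_i|\le\kappa$. The $\xi_i$ are independent centered Gaussians, independent of the $Z_i$, with variance at most $\sigma^2$, where $\sigma>0$.

A component can be determined only up to a constant, and only where its covariate takes values. We measure the error on the interval between the $\delta$ and $1-\delta$ quantiles,
$$J_l(\delta)=\{t:\ \mathbb P(X_l(Z)\ge t)\ge\delta\ \text{ and }\ \mathbb P(X_l(Z)\le t)\ge\delta\},\qquad 0<\delta\le\tfrac14 .$$
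Finally, fix a failure probability $0<\eta\le\frac12$ and set
$$L=\frac{2\log(d/\eta)}{\rho},\qquad \Lambda_l=1+\|\nabla X_l\|_{L^\infty(\mathcal Z)}.$$
Note that $\mathbb E\Lambda_l\le C$.

## 3 The algorithm and its guarantee

Algorithm 1 first fits all $d$ components under a convex sparsity constraint and thresholds their slopes. It then estimates each selected component by a linear combination of the responses. Its inputs are the data and $s,k,D,\sigma,\kappa$. It uses no information about the manifold, not even its dimension.

> **Algorithm 1**
>
> 1. Let $(\hat a_l)_{l\le d}$ minimize $\sum_i(y_i-f_a(\mathbf x_i))^2$ subject to $\sum_l\|a_l\|_s\le k$.
> 2. Set $\widehat S=\{l:\max_i|\hat a_l'(x_{il})|>D/2\}$.
> 3. For $l\in\widehat S$, let $t_l$ be a median of $(x_{il})_i$. For each $t\in n^{-1}\mathbb Z$ between $\min_ix_{il}$ and $\max_ix_{il}$, find $\alpha\in\mathbb R^n$ minimizing
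> $$R_{l,t}(\alpha)=\sup_{a\in\mathcal H^{\widehat S}}\Big|a_l(t)-a_l(t_l)-\sum_i\alpha_if_a(\mathbf x_i)\Big|+\kappa\|\alpha\|_1+4\sigma\sqrt{\log n}\,\|\alpha\|_2 .$$
> 4. Set $\phi_{\mathrm{est},l}(t)=\sum_i\alpha_iy_i$, and interpolate linearly between these values of $t$.

**Theorem 1.** *With probability at least $1-\eta$ over $G_1,\dots,G_d$, the following holds for every $f$ satisfying (1.1) and Assumptions 2 and 3. Let*
$$Q=\frac{kL(\sigma+1/\sigma)}{\delta D},\qquad n\ge Q^C,\qquad \kappa\le Q^{-C}.$$
*Then, with probability at least $1-1/n$ over the sample, $\widehat S=S$ and, for every $l\in S$,*
$$\min_{c\in\mathbb R}\|\phi_{\mathrm{est},l}-\phi_l-c\|_{L^\infty(J_l(\delta))}\le C\left(\frac{\Lambda_l}{\delta}\cdot\frac{\sigma^2\log n}{n}\right)^{\frac{s}{2s+1}}+Q^C\kappa. \tag{3.1}$$

Thus the dependence among the covariates affects the required sample size and the sensitivity to adversarial noise, but not the first term of (3.1).

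To implement the algorithm, restrict each $a_l$ to splines of degree $s$ with knot spacing $1/n$, and express the norm bounds through B-spline coefficients [22]. Replacing $\phi_l$ by its spline quasi-interpolant changes its norm by a constant factor, its values by $O(n^{-s})$ and its slopes by $O(n^{1-s})$. The proof is unchanged, with $\kappa$ increased by $O(kn^{-s})$. Steps 1 and 3 become convex programs of size polynomial in $n$ and $d$.

## 4 Analyzing the algorithm

Fix a non-integer $\beta$ with $\max(2,r-\frac14)<\beta<r$. For an interval $I$, let $[a]_I=\|a'\|_{C^{\beta-1}(I)}$. The two results of this section use only Assumption 1, and hold on a common event of probability at least $1-\eta$. The proofs are in the supplementary material.

**Slopes from values on the manifold.** In [1] the partial derivatives of $f$ are measured by moving the sample point. We cannot move it, but the fine undulations of $G_l$ do so for us.

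**Lemma 1.** *Let $z_0\in\mathcal Z$, $0<\epsilon\le\frac12$ and $W=\mathcal Z\cap B(z_0,\epsilon)$. For all functions $a_j\in C^\beta(X_j(W))$, $j\le d$, and all $l$,*
$$|a_l'(X_l(z_0))|\le (L/\epsilon)^C\,\|f_a\circ X\|_{L^1(W)}+\epsilon\sum_{j=1}^d[a_j]_{X_j(W)} .$$

The proof correlates $f_a\circ X$ with the part of $G_l$ at frequencies near $N$. That part has about $N^m$ degrees of freedom, whereas a univariate function at the same resolution has only about $N$. Lemma 1 needs no sparsity, which is why the convex relaxation in Step 1 succeeds.

**Stability without smoothness.** The last term in Lemma 1 prevents a bound that is linear in the noise. Our central result removes it.

**Theorem 2.** *For all $k$, all $S$ with $|S|\le k$, all bounded Borel functions $(\phi_l)_{l\in S}$, all $0<\delta\le\frac14$ and all $1\le p\le\infty$,*
$$\max_{l\in S}\ \min_{c\in\mathbb R}\|\phi_l-c\|_{L^p(J_l(\delta))}\le\left(\frac{kL}{\delta}\right)^{C}\Big\|\sum_{l\in S}\phi_l(X_l)\Big\|_{L^p(\mathcal Z)}. \tag{4.1}$$

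In particular, almost surely the $d$ covariates satisfy no nontrivial bounded additive relation, although they are all functions of the same $m$ parameters.

The proof has three steps. First, each level set of $X_l$, away from the extreme values, contains a point where it crosses the level sets of all the other active covariates transversally. Second, averaging along the level set near that point smooths the other components. It follows that each $\phi_l$ is a $C^\beta$ function plus an error controlled by $f$. Third, Lemma 1 applies to these smooth parts. This gives an inequality with the components on both sides, on slightly different intervals, and we close it by iteration.

**The final estimate.** Using (4.1) directly would multiply the statistical error by $Q^C$. To avoid this, we average over a thin slab $\{X_l\approx t\}$ from which the non-transversal points have been removed. The other components then enter only through their $L^1$ norms. By (4.1) with $p=1$, their contribution is at most $Q^C(\kappa+\sqrt{\log n/n})$, and the second summand is of lower order than the univariate rate. The algorithm need not find this slab, since by duality the weights in Step 3 do at least as well.

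## 5 Impact of noise: what cannot be improved

**Arbitrary bounded noise.** The error (3.1) is linear in $\kappa$. This is a feature of dimension two. On a curve along which $x_1$ is strictly monotone, every function of $x_2$ is a function of $x_1$. Folding the curve does not restore (4.1).

**Theorem 3.** *Let $\Gamma\subset\mathbb R^2$ be a compact set that meets each axis-parallel line in finitely many points, and let $J$ be an interval of positive length. For every $\epsilon>0$ there are $\phi_1,\phi_2\in C_c^\infty(\mathbb R)$ with*
$$\min_c\|\phi_1-c\|_{L^\infty(J)}\ge\tfrac13,\qquad \max_{(x_1,x_2)\in\Gamma}|\phi_1(x_1)+\phi_2(x_2)|\le\epsilon .$$

Scaling these functions down shows that no estimator using data on $\Gamma$ has error $O(\kappa)$ as $\kappa\to0$. This covers any fixed finite family of segments parallel to the diagonal, which is the geometry used in [1]. The design of [2] escapes the theorem because it holds some coordinates exactly constant.

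Next, the constant in (4.1) must grow polynomially on every smooth manifold.

**Theorem 4.** *Let $b\ge1$ be an integer, let $X_1,\dots,X_d$ be any functions with $\|X_l\|_{C^b(\mathcal Z)}\le M$, and let $2\le k\le d$. There is a linear $f$ with at most $k$ nonzero coefficients, one of which equals $1$, such that*
$$\|f\circ X\|_{L^2(\mathcal Z)}\le C_{b,m}M\,(k+\log d)^{-b/m}.$$

So if $M=O(1)$ and the intervals $J_l(\delta)$ have length bounded below, the constant for $p=2$ is at least of order $(k+\log d)^{b/m}$. The example $\Phi_1=\Phi_2=z_1$, $f=x_1-x_2$ shows that a factor $1/\rho$ is also necessary.

**Stochastic noise.** If all other components were revealed, estimating $\phi_l$ would be a univariate regression problem. Its uniform-norm minimax risk is at least of order $(\sigma^2\log n/n)^{s/(2s+1)}$ whenever the covariate has a bounded density on some subinterval [23]. The rate in (3.1) is therefore optimal. The factor $\Lambda_l/\delta$ plays the role of the inverse design density.

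## 6 Conclusion

Uniform recovery of the components of a SPAM needs neither designed queries nor covariates that fill out $k$ dimensions. Random samples from a slightly deformed surface suffice, at the univariate rate.

We have not determined the best exponent in (4.1), and the proof gives a much larger one than the lower bound in Theorem 4. Two further questions remain. One is whether $S$ can be found efficiently when the components are less smooth than the manifold. The other is whether dimension $q+1$ suffices for components of $q$ variables.

---

# Supplementary Material

Section A collects general tools. Sections B, C and D prove Lemma 1, Theorem 2 and Theorem 1, respectively. Section E proves Theorems 3 and 4.

## A Some general results

We use Gaussian concentration, Dudley's entropy bound and Bernstein's inequality, all as in [24]. We also use the fact that, for $M\ge1$, the unit ball of $C^\beta[-M,M]$ has sup-norm $\epsilon$-entropy at most $CM\epsilon^{-1/\beta}$. The same bound with $s$ in place of $\beta$ holds for $\mathcal H$ on $[-M,M]$.

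By Gaussian concentration, with probability at least $1-\eta/3$,
$$\max_l\|X_l\|_{C^\beta(\mathcal Z)}\le M:=CL. \tag{A.1}$$
Section B and Lemma 2 each discard a further event of probability at most $\eta/3$. Nothing else is required of the manifold.

**Proposition 1.** *Let $r_0=\lceil r+m/2\rceil$. Let $u_1,\dots,u_K\in C_c^\infty(\mathbb R^m)$ be linearly independent, with $\|u_i\|_{H^{r_0}}\le A$, and suppose that no point lies in more than $m+1$ of their supports. Then $G_l=G'+\sum_ig_iu_i$, where the Gaussian vector $g$ is independent of the field $G'$ and has covariance at least $cA^{-2}I$.*

*Proof.* The Cameron–Martin space of $G_l$ is $H^{r+m/2}(\mathbb R^m)$. Split off the component of $G_l$ along the span of the $u_i$. It is independent of the remainder, and the covariance of its coefficients is the inverse of the Gram matrix of the $u_i$ in that space. By bounded overlap, $\|\sum_i c_iu_i\|_{H^{r_0}}\le CA\|c\|_2$. Hence the Gram matrix is at most $CA^2I$. ∎

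For $l\ne j$, measure transversality by
$$\theta_{lj}(z)=\min_{\vartheta}\,|\cos\vartheta\,\nabla X_l(z)+\sin\vartheta\,\nabla X_j(z)|.$$

**Proposition 2.** *Assume (A.1) and let $0<\gamma\le1$. The images of Lebesgue measure on $\{\theta_{lj}\ge\gamma\}$ under $(X_l,X_j)$, under $X_l$ and under $X_j$ have densities at most $(L/\gamma)^C$.*

*Proof.* Partition $\mathcal Z$ into cubes of side about $(\gamma/L)^C$. At a point where $\theta_{lj}\ge\gamma$, the Cauchy–Binet formula gives a $2\times2$ minor of the Jacobian of size at least $c\gamma^2$. The cube containing that point is so small that, on each planar section in those two coordinates, $(X_l,X_j)$ is injective with Jacobian at least $c\gamma^2/2$. Change variables and sum over the cubes. The marginal bounds follow because the ranges have length at most $2M$. ∎

**Proposition 3.** *Let $0\le\omega\le1$ be a function on $\mathcal Z$ with integral $v>0$. Put*
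$$AF=\frac1v\int\omega F,\qquad \widehat AF=\frac1{nv}\sum_i\omega(Z_i)F(Z_i).$$
*Let $\mathcal F$ be a class of functions with values in $[0,R]$ and sup-norm entropy at most $R\epsilon^{-1/s}$, where $R\ge2$. If $1\le u\le nv$, then with probability at least $1-4e^{-u}$,*
$$|\widehat AF-AF|\le\tfrac12AF+CR(R+u)(nv)^{-s/(s+1)}\qquad\text{for all }F\in\mathcal F .$$

*Proof.* For fixed $F$, the variance of $\omega F/v$ is at most $R\,AF/v$. Bernstein's inequality therefore gives $|\widehat AF-AF|\le\frac12AF+CRu'/(nv)$ with probability at least $1-2e^{-u'}$. Apply this to an $\epsilon$-net of $\mathcal F$, with $\epsilon=(nv)^{-s/(s+1)}$ and $u'=u+R\epsilon^{-1/s}$. The same inequality for the constant function $1$ gives $\widehat A1\le C$, so passing from the net to $\mathcal F$ costs at most $C\epsilon$. ∎

## B Proof of Lemma 1

**Random test functions.** Fix $l$, a dyadic radius $w\le\frac14$ and a center $z_1\in w\mathbb Z^m\cap[w,1-w]^m$. Let $0\le\chi\le1$ be a smooth bump supported in $B(z_1,w)$, with $\int\chi\ge cw^m$ and $\|\chi\|_{C^\beta}\le Cw^{-\beta}$.

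Let $N=(L/w)^{C_0}$, with $C_0$ to be chosen large. Let $Y$ be the part of $\rho G_l$ with spectrum in $\{N\le|\xi|\le2N\}$. Put $X_l^\circ=X_l-Y$, and $X_j^\circ=X_j$ for $j\neq l$. Then $Y$ is independent of all the $X_j^\circ$, and
$$v^2:=\mathbb EY(z)^2\asymp\rho^2N^{-2r}.$$
If $\Pi$ is the Fourier projection onto this shell, then for every deterministic $g$,
$$\operatorname{Var}\int Yg\le Cv^2N^{-m}\|\Pi g\|_{L^2}^2 . \tag{B.1}$$

Let $u=C\log(dN/\eta)$. We claim that, with probability at least $1-Cde^{-u}$:

* (i) $\|Y\|_{L^\infty(\mathcal Z)}\le Cv\sqrt u$, and $\|X^\circ_j\|_{C^\beta(\mathcal Z)}\le C\sqrt u$ for all $j$;
* (ii) $\int\chi Y^2\ge cv^2w^m$;
* (iii) for all $j$ and all $a\in C^\beta(\mathbb R)$,
$$\Big|\int\chi Y\,a(X_j^\circ)\Big|\le(u/w)^C\,v\,N^{-\beta-(m-1)/2}\,\|a\|_{C^\beta}.$$

The constants here do not depend on $C_0$.

For (i), the increments of $Y$ have standard deviation at most $CvN|z-z'|$, so Dudley's bound and concentration apply. Also $\mathbb E\|G_l-Y/\rho\|_{C^\beta}\le\mathbb E\|G_l\|_{C^\beta}$ by independence and Jensen's inequality, so concentration bounds $X_j^\circ$.

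For (ii), the random variable $\|\chi^{1/2}Y\|_{L^2}$ has second moment $v^2\int\chi$. By (B.1) and concentration, it deviates from $v(\int\chi)^{1/2}$ by at most $CvN^{-m/2}\sqrt u$. This is negligible for large $C_0$.

For (iii), condition on $X^\circ$ and let $a$ range over the unit ball of $C^\beta$. The function $\chi\,a(X_j^\circ)$ is supported in $\mathcal Z$ and has $C^\beta$ norm at most $(u/w)^C$. Hence
$$\|\Pi(\chi\,a(X_j^\circ))\|_{L^2}\le\tau:=(u/w)^CN^{-\beta}.$$
By (B.1), the increment of the Gaussian process between $a$ and $\tilde a$ has standard deviation at most $CvN^{-m/2}\min(\tau,\|a-\tilde a\|_\infty)$. Here the supremum is over $[-C\sqrt u,C\sqrt u]$. Dudley's bound and concentration now bound the process by
$$CvN^{-m/2}\Big(u^{1/4}\int_0^\tau x^{-1/(2\beta)}dx+\tau\sqrt u\Big)\le(u/w)^C\,v\,N^{-m/2-\beta+1/2}.$$

A union bound over $l$, $w$ and $z_1$ makes (i)–(iii) hold simultaneously, outside an event of probability $\eta/3$.

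**The inequality.** Given $z_0$ and $\epsilon$, choose a dyadic $w\asymp c\,\epsilon/L^2$ and a center $z_1$ within $\sqrt m\,w$ of $z_0$. Then $B(z_1,w)\subset W$.

Let $F=f_a\circ X$ and $\Sigma=\sum_j[a_j]_{X_j(W)}$. On $W$, write $F=c_0+\sum_j\tilde a_j(X_j)$, where $\tilde a_j=a_j-a_j(X_j(z_0))$. Extend each $\tilde a_j$ from the interval $X_j(W)$ to $\mathbb R$, using its Taylor polynomials at the endpoints and a cutoff. Then
$$\sum_j\|\tilde a_j\|_{C^\beta(\mathbb R)}\le CL\Sigma,\qquad |c_0|\le|W|^{-1}\|F\|_{L^1(W)}+CL\Sigma .$$

By the mean value theorem and (i), on the support of $\chi$,
$$\tilde a_l(X_l)=\tilde a_l(X_l^\circ)+Y\,\big(a_l'(X_l(z_0))+e\big),\qquad |e|\le C(Lw+v\sqrt u)\|\tilde a_l\|_{C^\beta}.$$
Substitute this into $\int\chi YF$ and divide by $\int\chi Y^2$. Apply (iii) to each $\tilde a_j$ and to the constant $c_0$. With (i) and (ii), this gives
$$|a_l'(X_l(z_0))|\le\frac{C\sqrt u}{vw^m}\|F\|_{L^1(W)}+\Big[\frac{(u/w)^C}{\rho}N^{r-\beta-\frac{m-1}2}+C(Lw+v\sqrt u)\Big]\Big(|c_0|+\sum_j\|\tilde a_j\|_{C^\beta}\Big).$$

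Since $m\ge2$, the exponent of $N$ is at most $-\frac14$. Moreover $u\le CC_0L/w$. For a large enough constant $C_0$, the square bracket is therefore at most $CLw$. The right-hand side is then at most $(L/\epsilon)^C\|F\|_{L^1(W)}+CL^2w\,\Sigma$, and the choice of $w$ finishes the proof. ∎

## C Proof of Theorem 2

In this section $\delta$ denotes a dyadic number at most $\frac14$, and $\mathcal Z_\delta=[\delta,1-\delta]^m$. A *slice* of a cube is its intersection with a hyperplane $\{z_i=y\}$. We measure a set by the total length of its coordinate projections,
$$\nu(A)=\sum_{i=1}^m|\{z_i:z\in A\}| .$$
This set function is monotone, subadditive and continuous along increasing unions. It also satisfies $\nu(A)\ge|A|$ for $A\subset\mathcal Z$.

### C.1 Level sets have few tangencies

**Lemma 2.** *Let $\gamma(\delta)=(\delta/L)^{C}$ with $C$ large. Outside an event of probability $\eta/3$, (A.1) implies the following for all dyadic $\delta$, all $l\ne j$ and all $t\in\mathbb R$.*

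* *(a) $\nu\big(\{z\in\mathcal Z:|X_l(z)-t|\le\gamma(\delta),\ \theta_{lj}(z)\le\gamma(\delta)\}\big)\le\delta$.*
* *(b) For each $i$, the set of $y$ for which the maximum of $X_l$ on the slice $\{z\in\mathcal Z_\delta:z_i=y\}$ is within $\gamma(\delta)$ of $t$ has measure at most $\delta/m$. The same holds for the minimum.*

*Proof.* Fix $\delta,l,j$ and a direction $i$, and write $\gamma=\gamma(\delta)$. Let $B_t\subset[0,1]$ be either the $i$-th projection of the set in (a), or one of the sets in (b). We bound the probability that $|B_t|>\delta/m$ for some $t$.

Put $q=\lceil C\log(d/(\eta\delta))\rceil\ge2$ and $\Delta=\delta/(4mq)$, so that $1/\Delta\le(L/\delta)^C$. Call $y\in[0,1]^q$ *separated* if its entries differ pairwise by at least $\Delta$. If $|B_t|>\delta/m$, then choosing entries one at a time shows that the separated points of $B_t^q$ have measure at least $(\delta/2m)^q$.

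It is enough to show that, for each fixed separated $y$,
$$\mathbb P\big(\text{(A.1) holds and }y\in B_t^q\text{ for some }t\big)\le(\delta/4m)^q. \tag{C.1}$$
Indeed, Fubini's theorem and Markov's inequality then bound the failure probability by $2^{-q}$. A union bound over $i,l,j,\delta$ completes the proof.

*Case (a).* On the event in (C.1), each slice $\{z_i=y_b\}$, $b\le q$, contains a point $z^b$ of the set in (a). Let $\vartheta_b$ be a minimizing angle there. Round $t$, the angles, and the $m-1$ free coordinates of each $z^b$ to grids of spacing $\gamma$. There are at most $CL\gamma^{-1}(C/\gamma)^{mq}$ outcomes. After rounding, all $(m+1)q$ entries of
$$\big(X_l(z^b)-t,\ \ \cos\vartheta_b\,\nabla X_l(z^b)+\sin\vartheta_b\,\nabla X_j(z^b)\big)_{b\le q}$$
are at most $CL\gamma$ in absolute value.

For a fixed outcome, take bumps of radius $\Delta/3$ that equal $1$ near the points $z^b$, and multiply them by $1$ and by the coordinates of $z-z^b$. Apply Proposition 1 to $G_l$ and $G_j$ with these functions. It shows that the displayed Gaussian vector has covariance at least $c\rho^2\Delta^{2r_0}I$. So each outcome has probability at most $(\gamma(L/\delta)^{C})^{(m+1)q}$, and the total is at most $\gamma^{q-1}(L/\delta)^{Cq}$.

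*Case (b).* Apply Proposition 1 with disjointly supported functions $u_b$ that equal $1$ on the $b$-th slice. Given $G'$, the vector of the $q$ slice maxima is a constant vector plus $\rho g$. The same is true of the minima. Rounding $t$ again gives the bound $\gamma^{q-1}(L/\delta)^{Cq}$.

In both cases the constant $C$ does not depend on $\gamma$. Hence (C.1) holds once the exponent defining $\gamma$ is large enough. ∎

### C.2 Central intervals and windows

Define intervals, increasing as $\delta$ decreases, by
$$I_l(\delta)=\{t:\ \nu(\mathcal Z_\delta\cap\{X_l\ge t\})\ge\delta\ \text{ and }\ \nu(\mathcal Z_\delta\cap\{X_l\le t\})\ge\delta\}.$$
Since $\nu(A)\ge|A|$ and $|\mathcal Z\setminus\mathcal Z_\delta|\le2m\delta$, we have
$$J_l(\tilde\delta)\subset I_l(\delta)\qquad\text{whenever }\tilde\delta\ge(2m+1)\delta. \tag{C.2}$$

**Lemma 3.**

* *(a) If $t\in I_l(\delta)$, then $\nu(\mathcal Z_\delta\cap\{X_l=t\})\ge\delta$.*
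* *(b) $\nu(\mathcal Z_\delta\cap\{X_l\notin I_l(\delta)\})\le2\delta$.*
* *(c) For $\delta\le\frac18$, the $\gamma(\delta)$-neighborhood of $I_l(2\delta)$ lies in $I_l(\delta)$.*

*Proof.* (a) Suppose not. Since $\delta<1-2\delta$, in every direction some slice of $\mathcal Z_\delta$ misses the level set. Slices are connected, and slices in different directions intersect. As $m\ge2$, the function $X_l-t$ therefore has a single sign, say negative, on all slices that miss the level set. So every slice that meets $\{X_l\ge t\}$ also meets $\{X_l=t\}$. This gives $\nu(\mathcal Z_\delta\cap\{X_l\ge t\})<\delta$, a contradiction.

(b) The values that violate the first condition defining $I_l(\delta)$ form a half-line. Its preimage in $\mathcal Z_\delta$ is an increasing union of sets with $\nu<\delta$. The second condition is symmetric.

(c) By Lemma 2(b), moving $t$ by $\gamma(\delta)$ changes each of the two quantities defining $I_l(\delta)$ by at most $\delta$. For $t\in I_l(2\delta)$, both are at least $2\delta$. ∎

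Now fix $S$ with $2\le|S|\le k$. A singleton can be enlarged by adding a zero component. Let $\delta'$ be the largest dyadic number at most $\delta/(8k)$, and put $\delta^-=\delta'/2\ge\delta/(32k)$. Write $P$ for quantities bounded by $(kL/\delta)^C$.

For $l\in S$ define the *good set*
$$\mathcal G_l(\delta)=\{z\in\mathcal Z_\delta:\ \theta_{lj}(z)>\gamma(\delta')\text{ and }X_j(z)\in I_j(\delta')\text{ for all }j\in S\setminus\{l\}\}.$$
By Lemmas 2(a) and 3(b), for every $t$,
$$\nu\big((\mathcal Z_\delta\cap\{X_l=t\})\setminus\mathcal G_l(\delta)\big)\le3k\delta'\le\delta/2. \tag{C.3}$$
By Lemma 3(a), every $t\in I_l(\delta)$ therefore equals $X_l(z_0)$ for some $z_0\in\mathcal G_l(\delta)$.

Call the ball of radius $c\gamma(\delta^-)/M\ge1/P$ around such a $z_0$ a *window*. It lies in $\mathcal Z$. On it, $\theta_{lj}\ge\gamma(\delta')/2$ for all $j\in S\setminus\{l\}$. By Lemma 3(c), we also have $X_j\in I_j(\delta^-)$ there for all $j\in S$.

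Let $\Omega(\delta)$ be the union of all windows, over all $l\in S$. Proposition 2 gives, for every function $e$ and every $j\in S$,
$$\|e(X_j)\|_{L^p(\Omega(\delta))}\le P\,\|e\|_{L^p(I_j(\delta^-))}. \tag{C.4}$$

### C.3 Components are nearly smooth

**Lemma 4.** *Let $a_j$ be bounded Borel functions on $I_j(\delta^-)$, $j\in S$, and let $F=\sum_ja_j(X_j)$ on $\Omega(\delta)$. Then each $a_l$ can be written on $I_l(\delta)$ as $b_l+e_l$, with $b_l\in C^1$ and*
$$\|e_l\|_{L^p}\le P\|F\|_{L^p(\Omega(\delta))},\qquad \|b_l'\|_{L^\infty}\le P\max_j\min_c\|a_j-c\|_{L^p(I_j(\delta^-))}.$$
*If the $a_j$ are $C^1$, then also $[b_l]_{I_l(\delta)}\le P\max_j\|a_j'\|_{L^\infty(I_j(\delta^-))}$.*

*Proof.* Fix $l$. Subtract constants from the $a_j$, $j\ne l$, so that their $L^p$ norms are minimal, and add the sum of these constants to $a_l$. This leaves $F$ unchanged.

Let $t_0\in I_l(\delta)$, and let $z_0$ be the center of a corresponding window. Let $y\in\mathbb R^{m-1}$ be orthonormal coordinates of $z-z_0$ perpendicular to $\nabla X_l(z_0)$. By the inverse function theorem, $z\mapsto(X_l(z),y)$ has an inverse $\Psi(t,y)$ on a box $\{|t-t_0|\le w,\ \|y\|_\infty\le w\}$ with $w\ge1/P$. It takes values in the window, and $\|\Psi\|_{C^\beta}\le P$.

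For $j\neq l$, put $x_j=X_j\circ\Psi$. Then $|\nabla_yx_j(t_0,0)|\ge\theta_{lj}(z_0)$. After shrinking $w$ by a factor $P$, each $x_j$ has a partial derivative $\partial x_j/\partial y_i$ that is at least $1/P$ in absolute value throughout the box.

Let $\chi$ be a standard smooth probability density, scaled to be supported in $\|y\|_\infty\le w/2$. Averaging the identity $F=\sum_ja_j(X_j)$ over $y$ gives
$$a_l(t)=\int\chi(y)F(\Psi(t,y))\,dy-\sum_{j\ne l}\int\chi(y)\,a_j(x_j(t,y))\,dy .$$
The first term has $L^p$ norm at most $P\|F\|_{L^p(\Omega(\delta))}$, by Jensen's inequality and a change of variables.

In the $j$-th integral, replace the variable $y_i$ by $\tau=x_j(t,y)$ and integrate out the remaining variables. The integral becomes $\int K_j(t,\tau)a_j(\tau)\,d\tau$, where $K_j$ vanishes for $\tau\notin I_j(\delta^-)$ and $\|K_j(\cdot,\tau)\|_{C^{\beta-1}}\le P$. Since $\beta-1>1$, its $C^1$ norm is at most $P\|a_j\|_{L^p}$.

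If $a_j\in C^1$, differentiate in $t$ first, which gives $\int\chi\,\partial_tx_j\,a_j'(x_j)\,dy$. The amplitude $\chi\,\partial_tx_j$ has $C^{\beta-1}$ norm at most $P$. The same substitution bounds the $C^{\beta-1}$ norm of this derivative by $P\|a_j'\|_\infty$. In this case our normalization also gives $\|a_j\|_{L^p}\le P\|a_j'\|_\infty$.

Finally, cover $I_l(\delta)$ by at most $P$ such intervals, and glue the local decompositions with a partition of unity whose $C^\beta$ norms are at most $P$. ∎

### C.4 Closing the estimate

Fix a dyadic $\delta_0$ and let $\delta_{i+1}=\delta_i^-$. Put
$$E=\|f\circ X\|_{L^p(\mathcal Z)},\qquad N_i=\max_{l\in S}\min_c\|\phi_l-c\|_{L^p(I_l(\delta_i))}.$$
In the next three steps, $P$ stands for $(kL/\delta_i)^C$.

1. Apply Lemma 4 to $(\phi_l)$ at level $\delta_{i+2}$. On $I_l(\delta_{i+2})$ we obtain $b_l$ with $\|\phi_l-b_l\|_{L^p}\le PE$ and $\|b_l'\|_\infty\le PN_{i+3}$. By (C.4), $\sum_lb_l(X_l)$ has $L^p$ norm at most $PE$ on $\Omega(\delta_{i+1})$.

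2. Apply Lemma 4 to $(b_l)$ at level $\delta_{i+1}$. On $I_l(\delta_{i+1})$ we obtain $\tilde b_l$ with $\|\phi_l-\tilde b_l\|_{L^p}\le PE$ and $[\tilde b_l]\le PN_{i+3}$. By (C.4), $\sum_l\tilde b_l(X_l)$ has $L^p$ norm at most $PE$ on $\Omega(\delta_i)$.

3. For each $t\in I_l(\delta_i)$, apply Lemma 1 to $(\tilde b_l)$ at the center of a window for $t$, with $\epsilon$ at most the window's radius. This gives $|\tilde b_l'(t)|\le P(\epsilon^{-C}E+\epsilon N_{i+3})$.

Integrate the last bound over $I_l(\delta_i)$. We obtain a fixed constant $C_1$ such that, with $P_i=(kL/\delta_i)^{C_1}$,
$$N_i\le P_i\,(\epsilon^{-C_1}E+\epsilon N_{i+3})\qquad\text{for all }i\text{ and all }0<\epsilon\le1/P_i .$$

We now use an absorption argument familiar from elliptic regularity [25]. Let $\lambda=\frac12(32k)^{-3C_1(C_1+1)}$ and take $\epsilon=\lambda/P_i$. Then
$$N_i\le\lambda^{-C_1}P_i^{C_1+1}E+\lambda N_{i+3},\qquad \lambda P_{i+3}^{C_1+1}\le\tfrac12P_i^{C_1+1}.$$
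The sequence $N_i$ is bounded, because the $\phi_l$ are. Iterating along $i=0,3,6,\dots$ therefore gives
$$N_0\le2\lambda^{-C_1}P_0^{C_1+1}E\le(kL/\delta_0)^C\,E. \tag{C.5}$$
Together with (C.2), this proves Theorem 2. ∎

## D Proof of Theorem 1

Fix a manifold satisfying (A.1) and the conclusions of Lemmas 1 and 2. Now $\delta$ is again the parameter of Theorem 1. We use a bounded number of sample events. After the indicated union bounds, each fails with probability at most $n^{-2}$ when $n\ge Q^C$.

### D.1 The active set

Let $g=(f_{\hat a}-f)\circ X$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Since $f$ is feasible in Step 1,
$$\|g\|_n^2\le2\kappa\|g\|_n+2\Big|\frac1n\sum_i\xi_ig(Z_i)\Big| .$$
The function $g$ lies in $2k$ times the convex hull of $\{a(X_l):a\in\mathcal H,\ l\le d\}$. Put $\varepsilon_n=\sqrt{(L+\log n)/n}$. Dudley's bound for each $l$, concentration and a union bound over $l$ show that the last average is at most $Ck\sigma\varepsilon_n$, uniformly over this class.

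The Rademacher complexity of the class is likewise at most $Ck\varepsilon_n$. Symmetrization, contraction and the bounded differences inequality then give $\|g\|_{L^2}^2\le\|g\|_n^2+Ck^2\varepsilon_n$. Hence
$$\|g\|_{L^2(\mathcal Z)}\le2\kappa+Q^Cn^{-1/5}.$$

Set $\phi_l=0$ for $l\notin S$. Since $s>\beta$, we have $\sum_l[\hat a_l-\phi_l]_{\mathbb R}\le Ck$. Lemma 1 with $\epsilon=cD/k$, together with the conditions on $n$ and $\kappa$, gives
$$|\hat a_l'-\phi_l'|\le D/4\quad\text{on }X_l(\mathcal Z),\text{ for every }l.$$
So no inactive coordinate is selected.

For each $l\in S$, some $Z_i$ lies within $cD/M$ of a point where $|\phi_l'(X_l)|\ge D$. At that sample, $|\phi_l'(x_{il})|\ge7D/8$. Thus $\widehat S=S$.

### D.2 Reduction to a deterministic bound

Consider Step 3 run with the true set $S$. Its weights depend only on the design, and there are at most $n^3$ pairs $(l,t)$. By the Gaussian tail bound, for all of them,
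$$\Big|\sum_i\alpha_iy_i-\big(\phi_l(t)-\phi_l(t_l)\big)\Big|\le R_{l,t}(\alpha).$$

Call $a\in\mathcal H^S$ *invisible* if
$$f_a(\mathbf x_i)=u_i+v_i\ \ (i\le n)\qquad\text{for some }\|u\|_\infty\le\kappa,\quad \|v\|_2\le4\sigma\sqrt{\log n}.$$
By symmetry, $R_{l,t}(\alpha)$ is the supremum of
$$a_l(t)-a_l(t_l)-\sum_i\alpha_i\big(f_a(\mathbf x_i)-u_i-v_i\big)$$
over $a\in\mathcal H^S$ and all $u,v$ satisfying these two norm bounds. The relevant values range over a compact convex subset of $\mathbb R^{n+1}$. As in [21], the minimax theorem gives
$$\min_\alpha R_{l,t}(\alpha)=\sup\{a_l(t)-a_l(t_l):a\text{ invisible}\}. \tag{D.1}$$
It remains to bound the right-hand side. Enlarging $S$ can only increase it, so we may assume $|S|\ge2$.

### D.3 The good set carries enough mass

Fix $l\in S$. Let $\delta_0$ be the largest dyadic number at most $\delta/(16m)$. Put $\mathcal G=\mathcal G_l(\delta_0)$ and $J^+=J_l(\delta/2)$.

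By Lemma 2(a) and Proposition 2, an interval of length $\varrho\le\gamma(\delta_0)$ has $X_l$-probability at most $\delta_0+Q^C\varrho$. Hence $J^+$ contains a $Q^{-C}$-neighborhood of $J_l(\delta)$. With high probability, $t_l\in J_l(\delta)$ and the sample range of the $l$-th covariate contains $J^+$.

Let $t\in J^+$. The sets $\mathcal Z_{\delta_0}\cap\{X_l\ge t\}$ and $\mathcal Z_{\delta_0}\cap\{X_l\le t\}$ both have volume at least $\delta/4$, and one has volume at least $\frac14$.

Take independent uniform points $z,z'\in\mathcal Z$, and pass from $z$ to $z'$ by changing one coordinate at a time. With probability at least $\delta/16$, $z$ lies in the first set and $z'$ in the second. In that case the path meets $\mathcal Z_{\delta_0}\cap\{X_l=t\}$. The $i$-th segment of the path lies on a uniformly distributed line in direction $i$. So the projection of this level set along some coordinate direction has $(m-1)$-dimensional measure at least $\delta/(16m)$.

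By (C.3), the part of the level set outside $\mathcal G$ projects to a set of measure at most $\delta_0/2$. Therefore $\mathcal G\cap\{X_l=t\}$ has area at least $\delta/(32m)$. By the coarea formula, the image of Lebesgue measure on $\mathcal G$ under $X_l$ has density
$$p_{\mathcal G}(t)\ge\mu:=\frac{\delta}{32m\Lambda_l}\qquad(t\in J^+).$$
On $\{X_l\in J^+\}$, define $\omega=\mu\mathbf 1_{\mathcal G}/p_{\mathcal G}(X_l)$. Then $0\le\omega\le1$, and the image of $\omega\,dz$ under $X_l$ has density exactly $\mu$ on $J^+$.

### D.4 Bounding the invisible functions

Let
$$h=\Big(\frac{\sigma^2\log n}{\mu n}\Big)^{1/(2s+1)}.$$
For $n\ge Q^C$, the intervals $T=[ih,(i+1)h]$ contained in $J^+$ cover the $1/n$-neighborhood of $J_l(\delta)$. There are at most $n$ of them. Let $A_T$ and $\widehat A_T$ be the averages of Proposition 3 for the weight $\omega\mathbf 1\{X_l\in T\}$, whose integral is $\mu h$.

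*Local polynomials.* Split $T$ into $2s$ equal parts $T'$. By the Chernoff bound, $\widehat A_T\mathbf 1\{X_l\in T'\}\in[\frac1{4s},\frac1s]$ for all $l,T,T'$. In particular $\widehat A_T1\le2$.

If $\pi$ is a polynomial of degree less than $s$, each part contains a point where $|\pi|\le4s\,\widehat A_T|\pi(X_l)|$. Lagrange interpolation at such points, taken from every second part, gives $\sup_T|\pi|\le C\widehat A_T|\pi(X_l)|$. By Taylor's theorem, for all $a_l\in\mathcal H$ and $c\in\mathbb R$,
$$\sup_T|a_l+c|\le C\big(h^s+\widehat A_T|a_l(X_l)+c|\big). \tag{D.2}$$

*Empirical and true averages.* The class
$$\mathcal F=\{|c+f_a\circ X|:\ a\in\mathcal H^S,\ |c|\le k\}$$
satisfies the hypotheses of Proposition 3 with $R=Q^C$. Apply the proposition with $u=C\log n$, once with weight $1$ and once for each $l$ and $T$. We have $n\mu h=\sigma^2h^{-2s}\log n$, and $2s^2/(s+1)\ge s+1$ because $s\ge3$. Thus, for $n\ge Q^C$ and all $F\in\mathcal F$,
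$$\int F\le\frac2n\sum_iF(Z_i)+n^{-1/2},\qquad \widehat A_TF\le2A_TF+h^s. \tag{D.3}$$

*The other components.* Let $a$ be invisible. By the first inequality in (D.3),
$$\|f_a\circ X\|_{L^1}\le2\kappa+(8\sigma+1)\sqrt{\log n/n}.$$
By (C.5) with $p=1$ at level $\delta_0'$, there are constants $c_j\in[-1,1]$ such that
$$\|a_j-c_j\|_{L^1(I_j(\delta_0'))}\le Q^C\big(\kappa+\sqrt{\log n/n}\big).$$

Put $c=\sum_{j\ne l}c_j$ and $g=\sum_{j\ne l}(a_j(X_j)-c_j)$, so that $f_a\circ X=a_l(X_l)+c+g$. On $\mathcal G$ we have $X_j\in I_j(\delta_0')$, and $(X_l,X_j)$ has density at most $Q^C$ by Proposition 2. Hence
$$A_T|g|\le\frac{Q^Ch}{\mu h}\sum_{j\ne l}\|a_j-c_j\|_{L^1(I_j(\delta_0'))}\le Q^C\big(\kappa+\sqrt{\log n/n}\big)\le Q^C\kappa+h^s .$$
The last step uses $n\ge Q^C$ and $s/(2s+1)<\frac12$. Since $|g|\in\mathcal F$, (D.3) gives $\widehat A_T|g|\le Q^C\kappa+3h^s$.

*Conclusion.* Invisibility and the Cauchy–Schwarz inequality give
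$$\widehat A_T|f_a\circ X|\le2\kappa+4\sigma\sqrt{\frac{2\log n}{n\mu h}}\le2\kappa+Ch^s .$$
Substituting the last two bounds into (D.2) yields $\sup_T|a_l+c|\le Ch^s+Q^C\kappa$, with the same $c$ for every $T$.

So (D.1) is at most $Ch^s+Q^C\kappa$ at every grid point within $1/n$ of $J_l(\delta)$. Linear interpolation adds at most $n^{-2}\le h^s$. This proves (3.1). ∎

## E Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We use the alternating paths, or "bolts of lightning", of [26]. Consider two copies of $\mathbb R$. A path may slide along either copy at cost $K$ per unit length. Whenever $(x_1,x_2)\in\Gamma$, it may also jump between $x_1$ in the first copy and $x_2$ in the second, at cost $\epsilon/2$.

Fix $t_0\in J$ in the first copy, and let $u_K=\max(0,1-\operatorname{dist}_K(t_0,\cdot))$, where $\operatorname{dist}_K$ is the infimum of path costs. Set $\phi_1=u_K$ on the first copy and $\phi_2=-u_K$ on the second. These functions are Lipschitz and compactly supported. They satisfy $\phi_1(t_0)=1$, and $|\phi_1(x_1)+\phi_2(x_2)|\le\epsilon/2$ on $\Gamma$.

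By hypothesis, only finitely many points can be reached from $t_0$ by at most $2/\epsilon$ jumps with no sliding. Choose $t\in J$ outside this finite set.

We claim that $\phi_1(t)=0$ for large $K$. Otherwise there would be paths from $t_0$ to $t$ with at most $2/\epsilon$ jumps and total sliding tending to zero. By compactness of $\Gamma$, a subsequence would converge to such a path with no sliding, which is impossible.

Thus $\min_c\|\phi_1-c\|_{L^\infty(J)}\ge\frac12$. Mollifying slightly finishes the proof. ∎

*Proof of Theorem 4.* Constants here may depend on $b$. The ball of radius $M$ in $C^b(\mathcal Z)$ has sup-norm entropy at most $C\epsilon^{-m/b}$ at radius $\epsilon M$. By the pigeonhole principle, two of the $d$ covariates therefore satisfy
$$\|X_l-X_j\|_\infty\le CM(\log d)^{-b/m}.$$

Next, the $i$-th singular value of the embedding $H^b(\mathcal Z)\to L^2(\mathcal Z)$ is at most $Ci^{-b/m}$. So the parallelepiped spanned by $X_1,\dots,X_k$ in $L^2$ has volume at most $(CM)^k(k!)^{-b/m}$. This volume is the product of the distances from each $X_l$ to the span of its predecessors. One of these distances is therefore at most $CMk^{-b/m}$.

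Taking the better of the two examples proves the theorem. ∎
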